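# Conditional independences implied by regular sets of equations are undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal ordering turns the bipartite graph of a uniquely solvable set of equations into a graph whose separations imply conditional independences. Can this method be refined until it finds every independence that the bipartite graph implies? We study this question for *regular* systems. These consist of continuously differentiable real equations, not necessarily with noise terms of their own, that have an everywhere invertible Jacobian and are uniquely solvable along the causal ordering. We prove that it is undecidable whether a conditional independence holds in all regular systems with a given bipartite graph, even with a single exogenous variable. Hence no computable Markov property is sound and complete for this class. For invertible linear systems we give a complete criterion, which requires a separation under every perfect matching, and show that deciding it is coNP-complete. The coNP-hardness extends to every class of regular systems that contains the linear Gaussian ones.

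## 1. Introduction

A modeller often knows which variables appear in which equations without knowing the equations themselves. Blom, van Diepen, and Mooij (2021) showed that this knowledge has testable consequences. From the causal ordering of Simon (1953) they built a *Markov ordering graph*, whose d-separations imply conditional independences under a unique solvability assumption. Mooij (2026) obtained further independences from the stronger criterion of *B-separation*. For Bayesian networks, d-separation is complete: it finds all the independences that the graph implies (Geiger et al., 1990). It is natural to seek a complete criterion for sets of equations.

Both Markov properties above allow arbitrary measurable constraints. Physical models are usually smooth, and Blom et al. suggest verifying solvability through global inverse function theorems, which require an invertible Jacobian. We show that this requirement produces additional independences, and that no algorithm can recognize exactly which ones. The following example shows how they arise.

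**Example 1.** Consider one exogenous variable $w$ and four equations with variables
$$f_1: w,a,z_1,\qquad f_2: a,b,z_1,\qquad f_3: a,z_2,\qquad f_4: b,z_2 .$$
The endogenous variables form one cluster of the causal ordering graph. The equations
$$(x_a-x_w)^2+x_{z_1}^2=0,\qquad x_b=x_a,\qquad x_{z_2}=0,\qquad x_{z_2}=0$$
have a unique solution, with $X_a=X_b=X_w$ and $X_{z_1}=X_{z_2}=0$. Thus no criterion that is sound for all uniquely solvable systems separates $a$ from $b$ given $\{z_1,z_2\}$.

Now take any uniquely solvable system on this graph whose Jacobian is invertible everywhere. Suppose that two solutions, for different values of $w$, agree on $z_1,z_2$ and differ on $b$. They also differ on $a$, since otherwise both would solve the system for the same value of $w$. By Rolle's theorem, the derivative of $f_3$ in $a$ vanishes at some value of $a$, and that of $f_4$ in $b$ vanishes at some value of $b$. Where both values are taken, the gradients of $f_3$ and $f_4$ are linearly dependent, a contradiction. So $X_{z_1},X_{z_2}$ determine $X_b$, and $X_a\perp\!\!\!\perp X_b\mid X_{z_1},X_{z_2}$.

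### 1.1 Regular systems of constraints

We use the framework of Blom et al. (2021). A system of constraints has a bipartite graph $\mathcal B=\langle V,F,E\rangle$, standard Borel domains $\mathcal X_v$, independent exogenous variables $(X_w)_{w\in W}$ with $W\subseteq V$, and measurable constraints $\phi_f(x_{V(f)})=c_f$. Here $V(f)$ is the set of neighbours of $f$. We call $\mathcal B$ *self-contained* if there is a perfect matching between $V\setminus W$ and $F$.

For such a matching $M$, let $\mathcal G_M$ be the directed graph on $V$ with an edge $v\to v'$ whenever $v\ne v'$ appears in the equation matched to $v'$. Its strongly connected components, together with their matched equations, are the clusters of the causal ordering graph $\mathrm{CO}(\mathcal B)$. They do not depend on $M$.

**Definition 1.** A system with a self-contained graph is *regular* if:

1. each endogenous domain is an open interval, and each $\phi_f$ is real-valued and continuously differentiable in its endogenous arguments;
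2. the Jacobian $(\partial\phi_f/\partial x_v)_{f\in F,\,v\in V\setminus W}$ is invertible at every point of $\prod_v\mathcal X_v$;
3. it is uniquely solvable w.r.t. $\mathrm{CO}(\mathcal B)$. That is, for almost all $x_W$ and all values of its endogenous parents, each cluster has exactly one solution, given by a measurable function.

We say that $\mathcal B$ *implies* $X_A\perp\!\!\!\perp X_B\mid X_C$ in a class of systems if the independence holds for the solution of every system in the class with graph $\mathcal B$. The sets $A,B,C$ are always disjoint.

Both of our lower bounds use the following general form of the first step in Example 1. All proofs are in Appendix B.

**Lemma 2.** Suppose that $W=\{w\}$ and that $w$ appears in just one equation, the *root*. Let $a$, $b$ and the elements of $Z$ be endogenous. Suppose that $X_a$ and $X_b$ are dependent given $X_Z$ in a regular system. Then there are points $x,x'$ satisfying all its equations, with $x_Z=x'_Z$, and a path in $\mathcal B$ from the root to $b$ on which every variable $v$ has $x_v\ne x'_v$.

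### 1.2 Related work and contributions

Our main result, Theorem 3, is that implied independence is undecidable for regular systems. Theorems 10 and 11 give the optimal Markov property for invertible linear systems and determine its complexity.

The closest work is that of Blom et al. (2021) and Mooij (2026). B-separation combines the $\sigma$-separation of Forré and Mooij (2017) with the D-separation of Geiger et al. (1990), which accounts for deterministic relations. Complete criteria are known in neighbouring settings. For linear Gaussian equations that each have their own noise term, d-separation is complete even with cycles (Spirtes, 1995). Ferradini et al. (2025) give a complete criterion for cyclic models with finite domains.

The general implication problem for conditional independence is undecidable (Li, 2023; Kühne and Yashfe, 2022), even when the premises are two Bayesian network structures (Li, 2024). Those proofs encode algebraic word problems in independence premises. We also start from the word problem. Our input, however, is a single graph with no further premises, and our encoding is topological.

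Several ingredients are classical. They include the passage from words to loops in a complex (Hatcher, 2002) and saddle point matrices (Benzi et al., 2005). Our dependent systems discard unwanted solutions by making other equations unsolvable, as in the example of Neal (2000). The coNP reduction is modelled on paths with forbidden pairs (Gabow et al., 1976).

## 2. Undecidability for regular systems

**Theorem 3.** From a finite group presentation and a word $\gamma$ one can compute a self-contained bipartite graph with one exogenous variable $w$, endogenous variables $a,b$, and a set $Z$ of other endogenous variables, such that:

1. if $\gamma\neq1$, then $X_a\perp\!\!\!\perp X_b\mid X_Z$ in every regular system with this graph;
2. if $\gamma=1$, then some regular system with this graph and real-analytic constraint functions has $X_a=X_b=X_w$ and $X_Z=0$, where $X_w$ is uniform on two points.

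Consequently, implied independence is undecidable for regular systems, and the implied independences are not recursively enumerable. The same holds for real-analytic regular systems.

The construction has three steps. We express the contractibility of a loop by linear tests with sign conditions. We then express these tests by the linear independence of a family of gradients. Finally, we complete that family to a uniquely solvable system.

### 2.1 From loops to tests

A *marked complex* is a simplicial complex $K$ on $\{1,\dots,n\}$ that contains the edges $12,23,34,41$. It is *fillable* if the loop formed by these edges is null-homotopic. From $\gamma$ one can compute a marked complex that is fillable exactly when $\gamma=1$ (Appendix A).

Let $S=[0,1]^2$, with sides $S_1=\{s_1=0\}$, $S_2=\{s_2=0\}$, $S_3=\{s_1=1\}$ and $S_4=\{s_2=1\}$. Introduce real *unknowns*
$$t_0,\dots,t_4,\qquad p_{i,1},\,p_{i,2},\,q_{i,0},\,q_{i,1},\,q_{i,2}\quad(0\le i\le n).$$
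Put $p_{i,0}:=t_0$ and read second indices modulo 3. The *sign pairs* are the pairs $(q_{i,k},p_{i,k+2})$. The *linear conditions* have the following names and supports.

| condition | support |
|---|---|
| $\mathrm{zero}(p)$, for each unknown $p$ | $p$ |
| $\mathrm{sum}(i)$ | $p_{i,0},\,p_{i,1},\,p_{i,2}$ |
| $\mathrm{link}(i,k)$ | $q_{i,k},\,p_{i,k+1}$ |
| $\mathrm{val}(i)$ | $p_{i,1},\,t_0$ |
| $\mathrm{side}(j)$, for $1\le j\le4$ | $t_j,\,t_0$ |

Write $R(i,k)=\{\mathrm{val}(i),\mathrm{sum}(i),\mathrm{link}(i,k)\}$. The *tests* are the following sets of conditions. Each is completed by adding $\mathrm{zero}(p)$ for every unknown $p$ outside the supports of the listed conditions.

- **(T1)** $\{\mathrm{sum}(i),\mathrm{link}(i,k),\mathrm{zero}(p_{i,k})\}$, for each $i$ and $k$.
- **(T2)** $R(i,1)$ for each $0\le i\le n$, and $R(0,2)$.
- **(T3)** $R(1,0)\cup\dots\cup R(n,0)$.
- **(T4)** $\bigcup_{i\in I}R(i,2)$, for each non-empty $I\subseteq\{1,\dots,n\}$ that is not a face of $K$.
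- **(T5)** $R(0,0)\cup R(j,0)\cup\{\mathrm{side}(j)\}$, for each $1\le j\le4$.

A *valuation* assigns to each condition a linear form in its support, the form for $\mathrm{zero}(p)$ being $p$. All coefficients are constant, except that the coefficient of $t_0$ in $\mathrm{val}(i)$ is a continuous function of $s\in S$. A valuation also assigns a real constant $c_\pi$ to each sign pair $\pi=(q,p)$.

A test *passes at $s$* if only the zero assignment of the unknowns annihilates its forms and satisfies all the inequalities $c_\pi qp\ge0$. A valuation is *successful* if (T1)–(T4) pass on all of $S$ and the $j$-th test in (T5) passes on $S_j$.

Among three real numbers, some two have a non-negative product. The tests (T1) force $R(i,0)$, $R(i,1)$ and $R(i,2)$ to describe these three alternatives, which gives three closed sets covering $S$. The other tests prescribe which intersections of these sets are empty.

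**Lemma 4.** If a successful valuation exists, then $K$ is fillable.

**Lemma 5.** Let $K$ be fillable. There are polynomials $\theta_1,\dots,\theta_n$ on $S$ and a constant $\kappa>0$ with the following property. Put $\theta_0=-\frac12$, take all $c_\pi=1$, and give sum, link, val and side the forms
$$p_{i,0}+p_{i,1}+p_{i,2},\qquad q_{i,k}-p_{i,k+1},\qquad p_{i,1}-\theta_i(s)t_0,\qquad t_j-t_0 .$$
Let $s\in S$, and add $\sum_{j=1}^4\alpha_jt_j$ to the form of $\mathrm{val}(0)$, where the $\alpha_j$ are any reals with $\alpha_j^2=\kappa^2\operatorname{dist}(s,S_j)$. Then every test passes at $s$.

### 2.2 From tests to chain patterns

**Definition 6.** A *chain pattern* consists of an ordered set $U$ of *chain variables*, a set $Y$ of *auxiliary variables*, and a set $H$ of equations with variable sets $V(h)\subseteq U\cup Y$. Each equation contains at most two chain variables, and these are consecutive. Let
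$$Q=\{x: x_U\in[0,2\pi]^U,\ x_Y=0\}.$$
A *realization* is a family of real functions $\psi_h(x_{V(h)})$, continuously differentiable near $Q$, such that:

1. each $\psi_h$ has the same value at the corners $x_U=(0,\dots,0)$ and $x_U=(2\pi,\dots,2\pi)$ of $Q$;
2. the rows of the Jacobian of $(\psi_h)_{h\in H}$ are linearly independent at every point of $Q$.

It is *strong* if the $\psi_h$ are real-analytic on the whole space and the columns indexed by $U$ are also linearly independent at every point of $Q$.

We refer to equations as rows and to variables as columns. We build a pattern $\mathcal P_K$ in which a non-zero solution of a test produces a linear dependence between rows.

There is a row for each unknown, and a *slack row* $(y,T)$ for each test $T$ and each linear condition $y\notin T$. These two kinds of rows are called *plain*. Let $\Pi$ be the following list of pairs of plain rows: all sign pairs, and two copies of every pair of slack rows that belong to different tests. Each pair has a fixed order.

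The chain variables are $u_1,u_2$, followed by one variable $v_\pi$ for each $\pi\in\Pi$. The auxiliary variables are the linear conditions themselves, $o_0,\dots,o_4$, and $y_\pi,y'_\pi$ for $\pi\in\Pi$. The rows are as follows.

| row | variables |
|---|---|
| unknown $p$ | the conditions whose support contains $p$; also $o_j$ if $p=t_j$ |
| slack row $(y,T)$ | $y$ |
| $d_\pi$ | $v_\pi,\ y_\pi$ |
| $d'_\pi$ | $v_\pi,\ y'_\pi$ |
| $e_0$ | $u_1,\ u_2,\ o_0,\ \mathrm{val}(0),\dots,\mathrm{val}(n)$ |
| $e_j$, for $j=1,3$ | $u_1,\ o_j$ |
| $e_j$, for $j=2,4$ | $u_2,\ o_j$ |
| $g_1$ and $g_2$ | $u_1,\ u_2,\ \mathrm{val}(0)$ |

In addition, the first row of each pair $\pi\in\Pi$ contains $y_\pi$, and the second contains $y'_\pi$.

**Proposition 7.**

1. If $\mathcal P_K$ has a realization, then a successful valuation exists.
2. If $K$ is fillable, then $\mathcal P_K$ has a strong realization.

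### 2.3 From chain patterns to systems of constraints

Given a chain pattern $\mathcal P$ with at least one chain variable, take two disjoint copies and concatenate their chains. Denote the result by $(U,Y,H)$, and relabel the chain as $u_1,\dots,u_N$.

The graph $\mathcal B(\mathcal P)$ has the exogenous variable $w=u_0$ and the endogenous variables $U\cup Z$, where
$$Z=Y\cup\{r_h:h\in H\}\cup\{m_{hv}:h\in H,\ v\in V(h)\}\cup\{z_0,\dots,z_N\}.$$
Its equations are listed below. Each of them also contains $z_0$.

| equation | variables |
|---|---|
| $h\in H$ | $V(h)$ |
| $k_{hv}$, for $h\in H$, $v\in V(h)$ | $m_{hv}$, $r_h$, and $V(h)\cap U$ |
| $n_v$, for $v\in U\cup Y$ | all $m_{hv}$ with $v\in V(h)$; also $v$ if $v\in Y$ |
| $f_i$, for $1\le i\le N$ | $u_{i-1},\ u_i,\ z_i$ |
| $f_0$ | all of $Z$ |

Here $V(h)$ refers to the pattern. There are as many equations as endogenous variables. Put $a=u_1$ and $b=u_N$.

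**Proposition 8.**

1. If $X_a$ and $X_b$ are dependent given $X_Z$ in some regular system on $\mathcal B(\mathcal P)$, then $\mathcal P$ has a realization.
2. If $\mathcal P$ has a strong realization, then $\mathcal B(\mathcal P)$ is self-contained and carries a system as in part 2 of Theorem 3.

## 3. The optimal Markov property for linear systems

A system is *linear* if its variables are real and its constraints read $Jx_{V\setminus W}+\Gamma x_W=c$, where $J$ is invertible and the coefficients vanish off the edges of $\mathcal B$. It is *linear Gaussian* if the exogenous variables are Gaussian. Linear systems are regular, because $J$ is block triangular along the causal ordering.

The causal ordering does not depend on the perfect matching, but the deterministic relations visible in $\mathcal G_M$ do. The next definition is a form of the D-connection of Geiger et al. (1990).

**Definition 9.** Fix $C\subseteq V$ and a perfect matching $M$. For $v\in V$, let $\mathrm{src}(v)$ be the set of $w\in W\setminus C$ with a directed path to $v$ in $\mathcal G_M$ that meets $C$ at most in $v$. Paths of length zero are allowed. We say that $M$ *links $A$ to $B$ given $C$* if there are $v_0\in A$, $v_1,\dots,v_{k-1}\in C$ and $v_k\in B$ such that
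$$\mathrm{src}(v_{i-1})\cap\mathrm{src}(v_i)\neq\emptyset\qquad(1\le i\le k).$$

**Theorem 10.** For a self-contained graph $\mathcal B$, the following are equivalent:

1. no perfect matching links $A$ to $B$ given $C$;
2. $\mathcal B$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$ in linear systems;
3. $\mathcal B$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$ in linear Gaussian systems.

In Example 1, every perfect matching pairs $f_3$ with $a$ or $f_4$ with $b$. Given $\{z_1,z_2\}$, one of $\mathrm{src}(a)$ and $\mathrm{src}(b)$ is then empty, so the criterion finds the independence.

Unless P = NP, the quantifier over matchings cannot be replaced by a polynomial-time test.

**Theorem 11.** In any class of regular systems that contains the linear Gaussian systems, deciding whether a self-contained graph implies $X_a\perp\!\!\!\perp X_b\mid X_Z$ is coNP-hard. This holds even for graphs of maximum degree three with one exogenous variable. For linear systems the problem is coNP-complete.

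## 4. Discussion

**Graphical criteria.** Theorem 3 applies to every method that computes a graph from $\mathcal B$ and then applies a decidable separation rule. It also applies to every recursively enumerable calculus of inference rules. If such a method is sound for regular systems, it misses some implied independence.

**Scope.** The lower bounds concern independences that hold in *all* systems of a class, as a Markov property requires. Our dependent systems are special, since their conditioning variables are constant. We make no hardness claim for generic systems, or for systems in which each equation has its own noise. Nor do we make one for the class of all measurable systems, which has fewer implied independences by Example 1.

**Inactive edges.** As in Blom et al. (2021), an edge permits a dependence without requiring it. Theorem 3 does not rely on this convention. In the proof of Proposition 8(2), before choosing the domains, add
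$$\delta\,x_{z_0}\Big(1+\sum_{v\in V(f)}x_v\Big)$$
to each $\phi_f$, for a small $\delta>0$. The values at $x_Z=0$ are unchanged, and the Jacobian stays invertible on the compact box used there. Every constraint now depends on all of its variables.

## 5. Conclusion and future work

For linear systems, the Markov ordering graph can be improved to a complete criterion, at the price of coNP-completeness. For regular systems, no computable improvement is complete. The dependent systems in Theorem 3 come from local diffeomorphisms that need not be globally invertible. For regular systems whose constraint maps are diffeomorphisms of the whole space, we have proved only coNP-hardness, and decidability remains open.

## Appendix A. Preliminaries

**The word problem.** There is a finitely presented group in which the set of words equal to the identity is undecidable (Novikov, 1955; Boone, 1959). That set is recursively enumerable, so its complement is not.

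Given a presentation and a word $\gamma$, add a generator $g$ and the relation $g=\gamma$. Take a wedge of circles, one per generator, each divided into four edges. Number the vertices on the circle of $g$ as $1,2,3,4$. For each non-empty relator, with closed edge path $v_1,\dots,v_L$, add new vertices $v'_1,\dots,v'_L,v'$ and the triangles
$$v_lv_{l+1}v'_l,\qquad v_{l+1}v'_lv'_{l+1},\qquad v'_lv'_{l+1}v'\qquad(l\bmod L).$$
This attaches a disc along the path. The fundamental group of the resulting complex is the presented group (Hatcher, 2002, Section 1.2). The complex is therefore fillable exactly when $\gamma=1$.

**Lusin's separation theorem.** Images of Borel sets under Borel maps between standard Borel spaces are analytic sets. Two disjoint analytic sets can be separated by a Borel set (Kechris, 1995, Section 14).

## Appendix B. Proofs

### B.1 Proof of Lemma 2

Let $\Omega\subseteq\mathcal X_w$ be a Borel set of probability one on which the equations have a unique solution $x(\omega)$, measurable in $\omega$.

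Suppose that $x_Z(\omega)=x_Z(\omega')$ always implies $x_b(\omega)=x_b(\omega')$. For each Borel set $D$, the images under $x_Z$ of $\{x_b\in D\}$ and $\{x_b\notin D\}$ are then disjoint. By Lusin's theorem, $\{X_b\in D\}$ is almost surely equal to an event in $\sigma(X_Z)$. This contradicts the assumed dependence. Hence there are $x=x(\omega)$ and $x'=x(\omega')$ that agree on $Z$ and differ on $b$.

Let $\Delta$ be the set of endogenous variables on which they differ. Let $N_b$ be the component of $b$ in the subgraph induced by $\Delta\cup F$, and suppose that it does not contain the root. Define $x''$ to equal $x'$ on the variables in $N_b$ and $x$ elsewhere.

An equation in $N_b$ does not contain $w$, and all its variables from $\Delta$ lie in $N_b$. Its arguments are therefore the same in $x''$ as in $x'$. Every other equation has the same arguments in $x''$ as in $x$. So $x''$ is a second solution at $\omega$, a contradiction. ∎

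### B.2 Loops and tests

**Proof of Lemma 4.** We first determine what the forms must look like. An assignment with just one non-zero unknown satisfies all sign inequalities. Since the test (T1) for $(i,k)$ passes, the coefficient of $q_{i,k}$ in $\mathrm{link}(i,k)$ and that of $p_{i,k+2}$ in $\mathrm{sum}(i)$ are non-zero. In the same way, (T5) shows that the coefficient of $t_j$ in $\mathrm{side}(j)$ is non-zero.

Write $\mathrm{sum}(i)$ as $r_{i,0}+r_{i,1}+r_{i,2}$, where $r_{i,k}$ is a non-zero multiple of $p_{i,k}$. When $\mathrm{link}(i,k)$ holds, the inequality involving $q_{i,k}$ becomes $c\,r_{i,k+1}r_{i,k+2}\ge0$ for some constant $c$.

Take $(r_{i,k},r_{i,k+1},r_{i,k+2})=(0,1,-1)$, solve the link for $q_{i,k}$, and set all other unknowns to zero. This satisfies the linear conditions of (T1) and all other sign inequalities, so $c>0$. Under $\mathrm{link}(i,k)$, the inequality is therefore equivalent to
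$$r_{i,k+1}\,r_{i,k+2}\ge0. \tag{1}$$
The coefficient of $p_{i,1}$ in $\mathrm{val}(i)$ is also non-zero. Otherwise $(r_{i,0},r_{i,1},r_{i,2})=(0,1,-1)$ would give a non-zero solution of the test $R(i,1)$.

Now set $t_0=1$. The conditions $\mathrm{val}(i)$ and $\mathrm{sum}(i)$ determine the $r_{i,k}$ as continuous functions of $s$. Let $P_{i,k}$ be the closed set on which (1) holds. Then $P_{i,0}\cup P_{i,1}\cup P_{i,2}=S$.

A test built from sets $R(i,k)$ fails at every common point of the corresponding $P_{i,k}$. Indeed, at such a point we can solve its links for the $q_{i,k}$, solve its side condition for $t_j$ if it has one, and set the unused unknowns to zero.

By (T2), all $P_{i,1}$ are empty and $P_{0,0}=S$. For $i\ge1$ put $O_i=S\setminus P_{i,0}$, an open subset of $S$ contained in $P_{i,2}$. By (T3), the $O_i$ cover $S$. By (T4), $I(s)=\{i:s\in O_i\}$ is always a face of $K$. By (T5), $S_j\subseteq O_j$ for $1\le j\le4$.

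A partition of unity subordinate to this cover defines a continuous map $h:S\to|K|$ with $h(s)$ in the simplex $I(s)$. Parametrize the marked loop by a map $\ell$ on $\partial S$ as follows. Along $S_j$ it stays at vertex $j$, except near the corners. It traverses the edge from $j$ to the next vertex $j'$ within a short arc around the corner, contained in $O_j\cap O_{j'}$.

Then $\ell(s)$ also lies in the simplex $I(s)$. So $\ell$ is linearly homotopic to $h|_{\partial S}$, which extends over $S$. ∎

**Proof of Lemma 5.** Parametrize the marked loop by $\partial S$ so that $S_j$ covers the two half-edges at vertex $j$. Extend this to a continuous map $S\to|K|$, with barycentric coordinates $h_i$. Then $h_j\ge\frac12$ on $S_j$.

Choose polynomials $\theta_i$ that are uniformly within $\frac1{4n}$ of $h_i-\frac1{2n}$. Since $n\ge4$, the following hold on $S$:

- **(a)** all $\theta_i>-1$;
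- **(b)** at each point, $\theta_i>0$ for some $i\ge1$;
- **(c)** at each point, $\{i\ge1:\theta_i\ge0\}$ is a face;
- **(d)** $\theta_j>0$ on $S_j$.

Choose $\kappa$ so large that $\theta_j(s)>0$ whenever $\operatorname{dist}(s,S_j)\le1/(4\kappa^2)$.

A solution of (T1) has $p_{i,k}=0$, $p_{i,k+1}=-p_{i,k+2}$ and $p_{i,k+1}p_{i,k+2}\ge0$, so it is zero.

In any other test, $t_0=0$ forces all unknowns to vanish. A non-zero solution can therefore be scaled to have $t_0=1$. For each $R(i,k)$ in the test we then have $(p_{i,0},p_{i,1},p_{i,2})=(1,\theta,-1-\theta)$. Here $\theta=\theta_i(s)$, except that $\theta=-\frac12-\alpha_j$ for $i=0$ in the $j$-th test (T5). The sign inequality says
$$-1\le\theta\le0\quad(k=0),\qquad \theta\le-1\quad(k=1),\qquad\theta\ge0\quad(k=2).$$
Hence (T2) passes by (a) and $\theta_0=-\frac12$, while (T3) passes by (b) and (T4) by (c). A non-zero solution of (T5) would require $|\alpha_j|\le\frac12$ and $\theta_j(s)\le0$, which the choice of $\kappa$ excludes. ∎

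### B.3 Proof of Proposition 7

A *weighting* assigns a real weight to each row. It *cancels* in a column if the weighted sum of the Jacobian entries in that column is zero.

**Part 1.** Fix a realization. Plain rows contain no chain variables, so their entries are constant on $Q$.

*Step 1: sign inequalities.* Let $\pi\in\Pi$, and give its two rows weights $\lambda,\lambda'$. Let $\beta,\beta'$ be their respective entries in the columns $y_\pi,y'_\pi$. In the columns $v_\pi,y_\pi,y'_\pi$, consider the matrix
$$\begin{pmatrix}\alpha(v)&\rho(v)&0\\ \alpha'(v)&0&\rho'(v)\\ 0&\beta\lambda&\beta'\lambda'\end{pmatrix},$$
whose first two rows are $d_\pi$ and $d'_\pi$ at $v_\pi=v$. Primes are labels here, not derivatives. Its determinant is
$$D(v)=-\alpha(v)\rho'(v)\beta\lambda-\alpha'(v)\rho(v)\beta'\lambda'.$$

By Rolle's theorem there are $\xi,\xi'\in[0,2\pi]$ with $\alpha(\xi)=\alpha'(\xi')=0$. Hence $D(\xi)D(\xi')=-c_\pi\lambda\lambda'$, for a constant $c_\pi$ that does not depend on the weights.

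If $c_\pi\lambda\lambda'\ge0$, then $D$ has a zero in $[0,2\pi]$. The first two rows are linearly independent, so at that zero the third is a combination of them. We can thus choose $v_\pi$ and the weights of $d_\pi,d'_\pi$ so that all three columns cancel. These choices affect no other column, and can be made for all $\pi$ simultaneously.

*Step 2: selecting a test.* A slack row $(y,T)$ has a non-zero entry in column $y$. Otherwise Step 1 would extend a weight of one on this row to a linear dependence. We claim that, for every test $T$ and all $u_1,u_2\in[0,2\pi]$:

> $(*)$ No non-zero weighting of the rows of the unknowns and the rows $e_0,\dots,e_4,g_1,g_2$ satisfies the inequalities of the sign pairs and cancels in the columns $T\cup\{o_0,\dots,o_4,u_1,u_2\}$.

Given such a weighting, use the slack rows $(y,T)$ to cancel the linear conditions $y\notin T$, and give all other slack rows weight zero. Every pair of slack rows in $\Pi$ then has a zero weight. Step 1 now gives a linear dependence at a point of $Q$. This contradiction proves $(*)$.

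*Step 3: the varying coefficients.* Apply $(*)$ with a test (T1), which contains no condition $\mathrm{val}(i)$. It shows that the block of $g_1,g_2$ in the columns $u_1,u_2$ is invertible.

There is therefore a unique combination $\tilde e=e_0+\mu_1g_1+\mu_2g_2$ that vanishes in these two columns, and it is continuous in $(u_1,u_2)$. By $(*)$ again, its entry in column $o_0$ never vanishes. Rescale $\tilde e$ so that it cancels the entry of row $t_0$ in that column. Its remaining entries lie in the columns $\mathrm{val}(i)$.

*Step 4: the sides.* For $1\le j\le4$, Rolle's theorem gives a value $\xi_j$ of the chain variable in $e_j$ at which the corresponding entry vanishes. There the row $e_j$, being non-zero, is supported exactly on $o_j$. Associate with $s\in S$ the values
$$u_1=(1-s_1)\xi_1+s_1\xi_3,\qquad u_2=(1-s_2)\xi_2+s_2\xi_4 .$$

Define a valuation using the constants $c_\pi$ from Step 1. In each condition $y$ not of type zero, the coefficient of $p$ is the entry of row $p$ in column $y$. For $p=t_0$, add the entry of $\tilde e$ in that column.

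Suppose that a test has a non-zero solution at a point where it is required to pass. Use this solution as weights for the rows of the unknowns, and add $t_0\tilde e$. For $j\ge1$ we have $t_j=0$, unless this is the $j$-th test (T5). In that case $s\in S_j$, and a multiple of $e_j$ cancels column $o_j$ without affecting any other column. The resulting weighting contradicts $(*)$. So the valuation is successful.

**Part 2.** Take $\theta_i$, $\kappa$ and the forms from Lemma 5, without the added terms $\alpha_jt_j$. Put $c_\pi=1$ for sign pairs, and $c_\pi=+1$ and $-1$ for the two copies of each pair of slack rows.

For plain rows we use linear functions with the following coefficients.

- In row $p$, the coefficient of a condition $y$ is that of $p$ in the form of $y$, except that $\mathrm{val}(i)$ has coefficient zero in row $t_0$.
- In row $(y,T)$, the coefficient of $y$ is $1$.
- The variables $o_j$, $y_\pi$ and $y'_\pi$ have coefficients $-1$, $1$ and $c_\pi$ in the plain rows that contain them.

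Writing each variable for its value, the other functions are
$$\begin{aligned}
d_\pi&=(1+y_\pi)\cos v_\pi, & d'_\pi&=(1+y'_\pi)\sin v_\pi,\\
e_1&=o_1+\kappa\cos u_1, & e_3&=o_3+\kappa\sin u_1,\\
e_2&=o_2+\kappa\cos u_2, & e_4&=o_4+\kappa\sin u_2,\\
g_1&=\exp(u_1-u_2)\cos(u_1-\mathrm{val}(0)), & g_2&=\exp(u_1-u_2)\sin(u_1-\mathrm{val}(0)),
\end{aligned}$$
and
$$e_0=o_0-\sum_{i=0}^n\theta_i(s)\,\mathrm{val}(i),\qquad s=(\sin^2u_1,\sin^2u_2).$$

These functions are real-analytic and agree at the two corners. The block of $g_1,g_2$ in the columns $u_1,u_2$ is invertible, and column $v_\pi$ has entries $(-\sin v_\pi,\cos v_\pi)$ in the rows $d_\pi,d'_\pi$. So the chain columns are linearly independent on $Q$.

It remains to show that a weighting that cancels in all columns, at some point of $Q$, is zero.

Column $v_\pi$ forces the weights of $d_\pi,d'_\pi$ to be $\tau(\cos v_\pi,\sin v_\pi)$ for some $\tau$. If the rows of $\pi$ have weights $\lambda,\lambda'$, then the columns $y_\pi,y'_\pi$ give
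$$\lambda=-\tau\cos^2v_\pi,\qquad c_\pi\lambda'=-\tau\sin^2v_\pi. \tag{2}$$
Thus $c_\pi\lambda\lambda'\ge0$. For slack rows of different tests both signs are imposed, so $\lambda\lambda'=0$. Hence there is a test $T$ to which all slack rows of non-zero weight belong. No slack row contributes to a column in $T$.

Identify each unknown with the weight of its row. Column $o_j$ shows that $e_j$ has weight $t_j$, for $0\le j\le 4$. For $j\ge1$, let $\alpha_j$ be the derivative of $e_j$ in its chain variable. Then $\alpha_j^2=\kappa^2\operatorname{dist}(s,S_j)$.

On $Q$, the row $e_0$ vanishes in the columns $u_1,u_2$, and the three entries of each row $g_l$ sum to zero. Since the columns $u_1,u_2$ cancel, the rows $g_1,g_2$ contribute exactly $\sum_{j=1}^4\alpha_jt_j$ to column $\mathrm{val}(0)$.

The unknowns therefore solve the test $T$ of Lemma 5, so they vanish. Then the weights of the $e_j$ vanish, and those of $g_1,g_2$ vanish by the columns $u_1,u_2$. The slack weights vanish by the columns $y\notin T$, and the weights of $d_\pi,d'_\pi$ vanish by (2). ∎

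### B.4 Proof of Proposition 8

**Part 1.** Take $x,x'$ and a path from Lemma 2. The path runs from $f_1$ to $u_N$ and avoids $Z$. Since equations join only consecutive chain variables, it visits all of $U$. So $x_u\neq x'_u$ for every $u\in U$.

Freeze $z_0$ at its common value. Change each coordinate in $U\cup Y$ affinely so that $x$ and $x'$ become the two corners of $Q$. The domains are intervals, so they contain this box. The functions $\phi_h$, $h\in H$, do not involve $w$ and therefore satisfy condition 1 of Definition 6.

Their Jacobian rows are linearly independent and supported on $U\cup Y\cup\{z_0\}$. After column $z_0$ is deleted, the linear dependences among these rows form a space of dimension at most one.

Suppose that each copy of $\mathcal P$ had dependent rows somewhere on its box. The copies have disjoint variables, so both dependences would occur at a common point and span a space of dimension two. Hence one of the copies gives a realization.

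**Part 2.** Use the strong realization for both copies. Let $L(x_U)$ be its Jacobian at $(x_U,0)$. The entry $L_{hv}$ depends only on the chain variables of $h$. Let $X_w$ be uniform on $\mathcal X_w=\{0,2\pi\}$, and impose
$$\begin{aligned}
h&:\ \psi_h(x_{V(h)})=\psi_h(0), & k_{hv}&:\ m_{hv}-L_{hv}(x_U)\,r_h=0,\\
n_v&:\ \textstyle\sum_h m_{hv}+\mathbf 1_{v\in Y}\,x_v=0, & f_i&:\ u_i-u_{i-1}+z_i=0\quad(i\ge1),\\
f_0&:\ z_0=0.
\end{aligned}$$

*The Jacobian.* It does not depend on $x_w$. Let $\delta$ be in its kernel at a point with $x_U\in[0,2\pi]^U$ and $x_Z=0$. Because $r_h=0$, the rows $k_{hv}$ give $\delta_{m_{hv}}=L_{hv}\delta_{r_h}$. The rows $h$ and $n_v$ then give
$$L\,(\delta_U,\delta_Y)=0,\qquad L^{\top}\delta_r+(0,\delta_Y)=0 .$$
Taking the inner product of the second identity with $(\delta_U,\delta_Y)$ yields $\delta_Y=0$.

Since the rows of $L$ are independent, $\delta_r=0$ and hence $\delta_m=0$. Since its chain columns are independent, $\delta_U=0$. The rows $f_0,\dots,f_N$ now give $\delta=0$. By compactness, the Jacobian is invertible on $[-\eta,2\pi+\eta]^U\times[-\eta,\eta]^Z$ for some $\eta>0$.

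*Uniqueness.* Fix $x_w\in\{0,2\pi\}$. The point $x^*$ with all $u_i=x_w$ and $x_Z=0$ is a solution. By the equations $f_i$, it is the only solution with $x_Z=0$. By the inverse function theorem, it is isolated.

Give the chain variables the domain $(-\eta,2\pi+\eta)$ and the variables in $Z$ the domain $(-\varepsilon,\varepsilon)$, with $\varepsilon\le\eta$. Suppose that other solutions existed for arbitrarily small $\varepsilon$. A subsequence would converge to a solution with $x_Z=0$, that is, to $x^*$. This contradicts isolation. So for small $\varepsilon$ the solution is unique for both values of $x_w$, and $X_a=X_b=X_w$, $X_Z=0$.

*The causal ordering.* A non-zero term of the Jacobian determinant gives a perfect matching $M$, so the graph is self-contained. Row $f_0$ has a single non-zero entry, as does each column $z_i$ with $i\ge1$. Hence $M$ pairs $f_i$ with $z_i$ for all $i\ge0$.

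In $\mathcal G_M$, the variable $z_0$ points to every other endogenous variable. Every other variable in $Z$ points to $z_0$, and $u_i\to z_i$. The endogenous variables thus form a single cluster. The uniqueness just proved is therefore unique solvability w.r.t. the causal ordering graph. ∎

### B.5 Proof of Theorem 3

Compute $K$ as in Appendix A, and then $\mathcal B(\mathcal P_K)$.

If $\gamma=1$, then $K$ is fillable. Propositions 7(2) and 8(2) show that the graph is self-contained and give the required system. Conversely, suppose that some regular system on this graph violates the independence. Propositions 8(1) and 7(1) and Lemma 4 show that $K$ is fillable, so $\gamma=1$.

Self-containedness is decidable. If it fails, then $\gamma\neq1$, and we output the graph of Example 1 instead. Its independence holds in all regular systems by Lemma 2 and the argument given there. The final assertions follow from the Novikov–Boone theorem. ∎

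### B.6 Proof of Theorem 10

The implication $2\Rightarrow3$ is immediate.

**$1\Rightarrow2$.** Fix a linear system. Put $C'=C\setminus W$, $N=V\setminus(W\cup C)$ and $W'=W\setminus C$. Laplace expansion of $\det J$ along the columns $N$ gives a set $R\subseteq F$ such that $J_{R,N}$ and $J_{F\setminus R,C'}$ are both invertible. Choose a non-zero term of each determinant. Together they give a perfect matching $M$.

Define $\tilde X_{W'}=X_{W'}$ and
$$\tilde X_N=-J_{R,N}^{-1}\Gamma_{R,W'}X_{W'},\qquad \tilde X_{C'}=J_{F\setminus R,N}\tilde X_N+\Gamma_{F\setminus R,W'}X_{W'},$$
where each row in $F\setminus R$ is labelled by its matched variable.

After ordering and scaling its rows according to $M$, the matrix $J_{R,N}$ has the form $I-\Lambda$, with $\Lambda$ supported on edges of $\mathcal G_M$ within $N$. Its inverse is a polynomial in $\Lambda$, by the Cayley–Hamilton theorem. Hence each $\tilde X_v$ is a function of $X_{\mathrm{src}(v)}$.

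The equations in $R$ show that $X_N-\tilde X_N$ is an affine function of $X_C$. The remaining equations show that
$$\tilde X_{C'}+\big(J_{F\setminus R,C'}-J_{F\setminus R,N}J_{R,N}^{-1}J_{R,C'}\big)X_{C'}$$
is an affine function of $X_{C\cap W}$. The matrix in parentheses is a Schur complement in $J$, so it is invertible. Thus $\sigma(X_C)=\sigma(\tilde X_{C'},X_{C\cap W})$.

Let $C_1\subseteq C'$ consist of the vertices that can be reached from $A$ by a sequence as in Definition 9, and let $C_2=C'\setminus C_1$. Since $M$ does not link $A$ to $B$, the sources of $A\cup C_1$ are disjoint from those of $B\cup C_2$. Therefore $\tilde X_{A\cup C_1}$, $\tilde X_{B\cup C_2}$ and $X_{C\cap W}$ are mutually independent. It follows that $\tilde X_A\perp\!\!\!\perp\tilde X_B\mid X_C$, and hence $X_A\perp\!\!\!\perp X_B\mid X_C$.

**$3\Rightarrow1$.** Suppose that $M$ links $A$ to $B$. Take a shortest sequence $v_0,\dots,v_k$ and choose $w_i\in\mathrm{src}(v_{i-1})\cap\mathrm{src}(v_i)$. By minimality, non-consecutive terms have disjoint sources. So the $w_i$ are distinct, and $w_j\in\mathrm{src}(v_i)$ exactly when $j\in\{i,i+1\}$.

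Let the exogenous variables be standard Gaussian, and fix $0<\varepsilon<1/|V|$. For endogenous $v\in C\setminus\{v_1,\dots,v_{k-1}\}$, let the matched equation be $x_v=0$. For every other endogenous $v$, let it be $x_v=\varepsilon\sum x_{v'}$, summed over the parents $v'$ of $v$ that lie in $N\cup\{w_1,\dots,w_k\}$.

The Neumann series shows that the system is invertible. It also shows that $X_{v_i}$ is a combination, with positive coefficients, of exactly those $X_{w_j}$ with $w_j\in\mathrm{src}(v_i)$.

Given $X_C$, the vector $(X_{w_1},\dots,X_{w_k})$ is therefore a non-degenerate Gaussian on a line whose direction has no zero coordinate. The variables $X_{v_0}$ and $X_{v_k}$ are non-zero multiples of its first and last coordinates. Their conditional covariance is non-zero. ∎

### B.7 Proof of Theorem 11

For linear systems, a linking matching is a polynomially checkable certificate of non-implication. This gives membership in coNP. For hardness, we reduce satisfiability of a 3-CNF formula to non-implication.

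*Construction.* Let the Boolean variables be $1,\dots,m$. For each $i$ and $\epsilon\in\{0,1\}$, form a sequence of variables called a *branch*. It starts with $u_{i,\epsilon}$ and continues with one variable $u_\ell$ for each literal occurrence $\ell$ that is false when variable $i$ has value $\epsilon$. The equations are as follows.

| equation | variables |
|---|---|
| root | $w,\ r_0$ |
| $\mathrm{split}_i$ | $r_{i-1},\ u_{i,0},\ u_{i,1}$ |
| $\mathrm{merge}_i$ | $r_i$ and the last variables of the two branches of $i$ |
| $d_{i,\epsilon}$ | $u_{i,\epsilon},\ y_i$ |
| $g_\ell$, for $\ell$ in clause $j$ | $u_\ell$, its predecessor in its branch, $z_j$ |
| $d_\ell$ | $u_\ell,\ y_\ell$ |
| $h_j$, for each clause $j$ | $y_\ell$ for all $\ell$ in clause $j$ |

All degrees are at most three. Put $a=r_0$ and $b=r_m$, and let $Z$ consist of all the variables $y_i$, $y_\ell$ and $z_j$.

The paths from the root to $b$ that avoid $Z$ correspond to truth assignments $\sigma$: the path for $\sigma$ follows the branches $(i,\sigma_i)$. It contains $g_\ell$ exactly when $\ell$ is false under $\sigma$.

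Any assignment $\sigma$, together with any choice of one occurrence per clause, gives a perfect matching:

- Match the root to $r_0$, $\mathrm{split}_i$ to $u_{i,\sigma_i}$, and $\mathrm{merge}_i$ to $r_i$.
- Match $d_{i,\sigma_i}$ to $y_i$, and $d_{i,1-\sigma_i}$ to $u_{i,1-\sigma_i}$.
- For the occurrence $\ell$ chosen in clause $j$, match $g_\ell$ to $z_j$, $d_\ell$ to $u_\ell$, and $h_j$ to $y_\ell$.
- For every other $\ell$, match $g_\ell$ to $u_\ell$ and $d_\ell$ to $y_\ell$.

In particular, the graph is self-contained.

*Satisfiability gives dependence.* Let $\sigma$ be a satisfying assignment, and choose a true occurrence in each clause. Every equation on the path for $\sigma$ is then matched to the next variable on the path. Let it set that variable equal to the preceding one, with $w$ preceding $r_0$. Let every other equation set its matched variable to zero. With $X_w$ standard Gaussian, this is a triangular linear Gaussian system with $X_a=X_b=X_w$ and $X_Z=0$.

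*Dependence gives satisfiability.* Suppose that a regular system violates the independence. Lemma 2 gives solutions $x,x'$ that agree on $Z$ and differ on every variable of the path for some $\sigma$.

Each branch variable on this path has its own equation of type $d$, whose other variable lies in $Z$. By Rolle's theorem, the corresponding Jacobian entry vanishes at some value of the branch variable. Starting from $x$, give all these branch variables such values simultaneously. The Jacobian is invertible at the resulting point. So there is a perfect matching that pairs no variable of the path with an equation of type $d$.

All other neighbours of the path's variables lie on the path, which has equally many variables and equations. Hence every equation on the path is matched to a variable on it. Each $z_j$ must then be matched to an equation $g_\ell$ off the path, with $\ell$ in clause $j$. This occurrence is true under $\sigma$, so $\sigma$ satisfies the formula. ∎
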